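# On the Optimal Cost of Newton-HSS, Jacobian-Free and Hybrid Methods for Systems with Positive-Definite Jacobian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton-HSS method uses the adjoint of the Jacobian matrix and two shifted solves per inner step, whereas Newton-GMRES needs only Jacobian-vector products. We determine what these extra operations can achieve in any combination. Let the Hermitian part of the Jacobian have its spectrum in $[1,\kappa]$ and the skew-Hermitian part have norm at most $\beta$, where $\min\{\beta,\sqrt\kappa\}\ge32$. Allow $Q$ operations, of which at most $T$ are neither function evaluations nor Jacobian-vector products, at most $P_H$ are Hermitian solves, and at most $P_S$ are skew-Hermitian solves. For Lipschitz Jacobians and starting points near the solution, the best error reduction that can be guaranteed in all dimensions is, up to a constant factor, $e^{-\Theta(\Psi)}$, with

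$$\Psi=\frac{Q}{\beta+\sqrt{\beta\kappa}}+\min\Big\{\frac T\beta,\frac Q{\sqrt\kappa}\Big\}+\frac{P_H}{\beta}+\frac{P_S}{\sqrt\kappa}.$$

The lower bound holds for all adaptive randomized methods restricted to these operations. For $\beta\le\kappa$ and without solves, there is a threshold of order $\beta$ adjoint products per digit, independent of $\kappa$, at which the cost per digit falls from order $\sqrt{\beta\kappa}$ to order $\beta+\sqrt\kappa$.

*Mathematics subject classification:* 65F10, 65H10, 65Y20.

*Key words:* Newton-HSS method, Jacobian-free method, Adjoint product, Lower bound, Worst-case complexity.

## 1. Introduction

We consider the system $F(x)=0$, where $F:\mathbb D\subset\mathbb C^n\to\mathbb C^n$ is continuously differentiable, and write

$$F'(x)=H(x)+S(x),\qquad H(x)=\tfrac12\big(F'(x)+F'(x)^*\big),\qquad S(x)=\tfrac12\big(F'(x)-F'(x)^*\big).$$

Suppose that, after scaling, the eigenvalues of $H(x)$ lie in $[1,\kappa]$ and $\|S(x)\|\le\beta$. Throughout, $\|\cdot\|$ is the Euclidean norm.

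Bai and Guo [4] proposed solving the Newton equations by the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [2]. With the shift $\alpha=\sqrt\kappa$, their local theory bounds the asymptotic convergence factor per inner step by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Semilocal and global results followed in [1, 10]. In the experiments of [4], Newton-HSS outperformed Newton-USOR, Newton-GMRES and Newton-GCG.

At the end of their Section 2, Bai and Guo point out a drawback. The two Krylov competitors need only products $F'(x)v$, while Newton-HSS needs the two parts of the Jacobian and a shifted solve with each. They also test hybrids, in which HSS preconditions a Krylov method. This raises two questions. Is the extra access to the Jacobian necessary for the HSS rate? Can many cheap Jacobian-vector products replace most of the expensive operations?

Much is known when one kind of operation is counted.

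- A digit of accuracy can be gained with $O(\beta)$ Hermitian solves [21], or with $O(\sqrt\kappa)$ skew-Hermitian solves [6].
- With products by $H$ and $S$, the optimal order is $\beta+\sqrt\kappa$; see [14, 23]. Sliding methods [12, 13] count these two products separately. However, a product with $H$ costs an adjoint product, just as one with $S$ does.
- Rates of polynomial iterations in the Jacobian alone are governed by potential theory [9].
- For general matrices, Dereziński, Epperly and Meyer [8] proved lower bounds for randomized methods with the adjoint either freely available or absent. Related results appear in [5, 11, 18].

Separate lower bounds of this kind do not limit a hybrid method, because a matrix that is hard for one operation may be easy for another.

In this paper, we construct one matrix that is hard for all these operations at once, under the assumption $\min\{\beta,\sqrt\kappa\}\ge32$. We then match the resulting bound by four variants of one inner iteration. To our knowledge, the joint lower bound is new, as is the variant that attains the order $\beta+\sqrt\kappa$ with only $O(\beta)$ adjoint products.

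## 2. The Operation Model

Let $\mathcal A(\kappa,\beta)$ be the set of square matrices, of any order, whose Hermitian and skew-Hermitian parts satisfy

$$I\preceq H\preceq\kappa I,\qquad\|S\|\le\beta .$$

We assume throughout that

$$\min\{\beta,\sqrt\kappa\}\ge32. \tag{2.1}$$

The mapping $F$ has a zero $x_\star$, and the starting point $x^{(0)}$ lies in an open ball $\mathbb N(x_\star,\rho)\subset\mathbb D$ on which the following conditions hold.

**(A₁)** (The bounded condition) $F'(x)\in\mathcal A(\kappa,\beta)$.

**(A₂)** (The Lipschitz condition) $\|F'(x)-F'(y)\|\le L\|x-y\|$, with $L\rho\le1/3$.

A *method* is given $\kappa$, $\beta$, $x^{(0)}$ and $F(x^{(0)})$. It obtains all further information through operations of four types, with arguments of its choice:

- **(F)** a *forward operation*, which returns $F(x)$ or $F'(x)v$;
- **(T)** an *adjoint product*, which returns $F'(x)^*v$;
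- **(H)** a *Hermitian solve*, which returns $f(H(x))v$;
- **(S)** a *skew-Hermitian solve*, which returns $f(S(x))v$.

Here $f$ may be any scalar function on $[1,\kappa]$ or on $i[-\beta,\beta]$, respectively, and it may change from call to call. Our algorithms use only $f(z)=1/(\alpha+z)$ with $\alpha>0$.

All choices, and the output $\tilde x$, may depend measurably on earlier results and on random numbers. Arithmetic is exact and free of charge. A method using only type (F) is called *Jacobian-free*.

A *budget* consists of nonnegative integers $(Q,T,P_H,P_S)$ with $Q\ge T\ge P_H+P_S$. A method obeys it if it always uses at most $Q$ operations in total, at most $T$ not of type (F), at most $P_H$ of type (H), and at most $P_S$ of type (S). We put

$$\Psi=\frac{Q}{\beta+\sqrt{\beta\kappa}}+\min\Big\{\frac T\beta,\frac Q{\sqrt\kappa}\Big\}+\frac{P_H}{\beta}+\frac{P_S}{\sqrt\kappa}. \tag{2.2}$$

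The lower bounds use only affine mappings $F(x)=Ax-b$, with $x^{(0)}=0$. Since $b$ can be scaled, they apply for every $L$ and arbitrarily close to the solution.

On such a mapping, a *span method* is one whose vectors $v$, evaluation points of $F$, and output all lie in the span of $b$ and the earlier results. Examples are Newton-HSS with arbitrary shifts and damping, Newton-GMRES, Newton-GCG, and the HSS-preconditioned versions of the last two.

## 3. The Lower Bound Theory

We use a chain along which information advances slowly, as in [15, 16]. Staggered diagonal blocks were used against proximal operations in [22], and paths were used to delay information in [17].

The additional device here is a Hermitian block that cancels a forward coupling of $S$ without changing the solution at the two coupled nodes. An adjoint product passes this block in one step, while forward products must traverse a long path. The following lemma supplies the path.

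**Lemma 3.1.** *Let $s\ge1$ and let $m\ge1$ be an integer. Index the coordinates of $\mathbb R^{m+1}$ by $0,\dots,m$, and put $g=e_0-e_m$. There is a real symmetric tridiagonal matrix $J=J(s,m)$ such that*

$$I+sgg^T\preceq J\preceq7sm^2I \tag{3.1}$$

*and, for all real $a,c$, there is a vector $u$ with*

$$u_0=a,\quad u_m=c,\quad Ju=2ae_0+2ce_m+s(a-c)g,\quad\|u\|^2\le2(a^2+c^2). \tag{3.2}$$

*In particular, $J(s,1)=2I+sgg^T$.*

*Proof.* For $\gamma\ge0$, define a symmetric tridiagonal matrix $J_\gamma$ by

$$u^TJ_\gamma u=\|u\|^2+\gamma m\sum_{j=1}^m(w_j-w_{j-1})^2,$$

where $w_0=u_0$, $w_m=u_m$, and $w_j=\sqrt m\,u_j$ for $0<j<m$. The Cauchy–Schwarz inequality gives

$$I+\gamma gg^T\preceq J_\gamma\preceq(1+4\gamma m^2)I .$$

Minimize the form over the interior coordinates, with $u_0=a$ and $u_m=c$ fixed. By reflection symmetry, the minimum equals $\delta(a^2+c^2)+\sigma(a-c)^2$, where $\delta$ and $\sigma$ depend continuously on $\gamma$.

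Take $(a,c)=(1,1)$ and $(a,c)=(1,-1)$. The lower estimate of $J_\gamma$, together with the trial vector for which $w_j$ is affine in $j$, yields

$$2\le2\delta\le3,\qquad2+4\gamma\le2\delta+4\sigma\le3+4\gamma .$$

Hence $|\sigma-\gamma|\le\frac14$. By continuity, $\sigma=s$ for some $\gamma\in[s-\frac14,s+\frac14]$. For this $\gamma$, set

$$J=J_\gamma+(2-\delta)(e_0e_0^T+e_me_m^T).$$

The added matrix lies between $\frac14gg^T$ and $I$, and $2+(4s+1)m^2\le7sm^2$. This proves (3.1).

The Schur complement of $J$ on the two end coordinates has the quadratic form $2(a^2+c^2)+s(a-c)^2$. Therefore the minimizer $u$ satisfies the equation in (3.2). Finally, (3.1) gives

$$\|u\|^2+s(a-c)^2\le u^TJu=2(a^2+c^2)+s(a-c)^2. \qquad\square$$

We now define the parameters

$$\nu=\frac{\min\{\beta,\sqrt\kappa\}}{32},\qquad\theta=\frac\nu{\nu+1},$$

$$p=\Big\lfloor\frac\beta{32\nu}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{\sqrt\kappa}{32\nu}\Big\rfloor,\qquad m=\max\Big\{1,\Big\lfloor\tfrac12\sqrt{\kappa/\beta}\Big\rfloor\Big\}.$$

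By (2.1), $\nu,p,\ell\ge1$. Since $m+1\ge\max\{2,\frac12\sqrt{\kappa/\beta}\}\ge\frac25(1+\sqrt{\kappa/\beta})$, we have

$$p\nu\ge\frac\beta{64},\qquad\ell\nu\ge\frac{\sqrt\kappa}{64},\qquad\frac{p(m+1)\nu}2\ge\frac{\beta+\sqrt{\beta\kappa}}{320}. \tag{3.3}$$

Let $\xi_0=\xi_{2p+1}=\sqrt p$ and $\xi_1=\dots=\xi_{2p}=1$, and put

$$\phi_j=8p\nu+6p-2j,\qquad s_j=\frac{\phi_j}{\xi_j\xi_{j+1}},\qquad0\le j\le2p.$$

Then $1\le s_j\le14p\nu\le\beta/2$.

**The Test Matrix.** Given an integer $R\ge2$, construct $A=H+S$ as follows.

(a) Arrange the *main nodes* $(r,j)$, with $0\le r<R$ and $0\le j\le2p+1$, in lexicographic order.

(b) For each $r$ and $1\le i\le p$, insert $m-1$ nodes between $(r,2i-1)$ and $(r,2i)$. These nodes and the two ends form a *valve*.

(c) For $r\le R-2$, insert $\ell-1$ nodes between $(r,2p+1)$ and $(r+1,0)$. These nodes and the two ends form a *bridge*.

(d) Let the only nonzero entries of $S$ be
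$$S_{(r,j),(r,j+1)}=s_j,\qquad S_{(r,j+1),(r,j)}=-s_j,\qquad0\le j\le2p.$$

(e) Let $H$ be block diagonal, with the blocks

- $J(s_{2i-1},m)-s_{2i-1}gg^T$ on the valve starting at $(r,2i-1)$;
- $J(8\nu(\nu+1),\ell)$ on each bridge;
- $2$ on the first node, and $2+8\nu$ on the last node.

We number all nodes consecutively by $1,\dots,n_0$. *Section $r$* consists of the nodes from $(r,0)$ up to, but excluding, $(r+1,0)$; the last section ends at node $n_0$.

**Lemma 3.2.** *The test matrix belongs to $\mathcal A(\kappa,\beta)$, is upper Hessenberg, and has at most four nonzero entries per row. Let $Ax_\star=b$ with $b=8\sqrt p(\nu+1)e_1$. For an integer $q$ with $0\le q\le R-\nu$, the part $x_\star^{[q]}$ of $x_\star$ in the sections $r\ge q$ satisfies*

$$\|x_\star^{[q]}\|^2\ge\tfrac38\,\theta^{2q}\|x_\star\|^2. \tag{3.4}$$

*Proof.* We have $\|S\|\le2\max_js_j\le\beta$, and $H\succeq I$ by (3.1). A valve block equals $2I$ if $m=1$, and otherwise has norm at most $7\cdot\frac\beta2\cdot\frac\kappa{4\beta}<\kappa$. A bridge block has norm at most $112\nu^2\ell^2<\kappa$. Also $2+8\nu<\kappa$. Thus $A\in\mathcal A(\kappa,\beta)$.

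Entries outside the three central diagonals occur only in the corners of valves with $m\ge2$. With $s=s_{2i-1}$, the lower corner of $A$ is $s-s=0$ and the upper corner is $2s$. This proves the structural assertions.

Define $x_{(r,j)}=\theta^r\xi_j$, and extend $x$ to the valves and bridges by (3.2). Then $Ax$ vanishes at every inserted node. At the main nodes other than $(0,0)$, formula (3.2) gives the following values.

| Node | $Hx$ | $Sx$ |
|---|---|---|
| $(r,j)$, $1\le j\le2p$ | $2\theta^r$ | $(\phi_j-\phi_{j-1})\theta^r=-2\theta^r$ |
| $(r,0)$, $r\ge1$ | $\big(2-8(\nu+1)\big)\sqrt p\,\theta^r$ | $(8\nu+6)\sqrt p\,\theta^r$ |
| $(r,2p+1)$ | $(2+8\nu)\sqrt p\,\theta^r$ | $-(8\nu+2)\sqrt p\,\theta^r$ |

The two values cancel in each row. At $(0,0)$ their sum is $8\sqrt p(\nu+1)$. Hence $x=x_\star$.

The main nodes of section $r$ contribute $4p\theta^{2r}$ to $\|x_\star\|^2$. With the norm estimate in (3.2), this gives

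$$\|x_\star\|^2\le\frac{8p}{1-\theta^2},\qquad\|x_\star^{[q]}\|^2\ge\frac{4p\,\theta^{2q}\big(1-\theta^{2(R-q)}\big)}{1-\theta^2}.$$

Since $\theta^{R-q}\le\theta^\nu\le\frac12$, inequality (3.4) follows. $\square$

Let $E_j=\operatorname{span}\{e_1,\dots,e_j\}$. We attach to a sequence of operations a *front*, which starts at node $1$ and stays at $n_0$ if it arrives there. Every operation moves the front from $j$ to $j+1$, with three exceptions:

- Type (T) moves it from a non-final node of a valve to the final node of that valve.
- Type (H) does the same in a valve or in a bridge.
- Type (S) moves it from any $j$ with $(r,0)\le j<(r,2p+1)$ to $(r,2p+1)$.

If an operation moves the front from $j$ to $j'$, then its matrix maps $E_j$ into $E_{j'}$. For $A$ and $A^*$, this follows from the nonzero pattern found above. For $f(H)$ and $f(S)$, it follows from the block diagonal structure of $H$ and $S$.

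**Lemma 3.3.** *Fix a budget and take $R=\lfloor320\nu\Psi\rfloor+1+\lceil\nu\rceil$. After any sequence of operations obeying the budget, the front $j$ satisfies*

$$\operatorname{dist}(x_\star,E_j)^2\ge\tfrac3{32}\,e^{-640\Psi}\|x_\star\|^2. \tag{3.5}$$

*Proof.* Charge each operation to the section containing the front just before that operation. The front never jumps over a node $(r,0)$ or $(r,2p+1)$, and only type (S) can make it jump over another main node.

Call section $r$ *crossed* if the front reaches $(r+1,0)$. Call a crossed section *slow* if it is charged with no operation of type (S) and with fewer than $p/2$ non-forward operations. Call the other crossed sections *fast*. Let $q_s$ and $q_f$ be the numbers of slow and fast sections.

In a slow section, more than $p/2$ valves are passed by forward operations alone, and each of them takes $m+1$ operations. By (3.3),

$$\frac{q_s}\nu\le\frac{2Q}{p(m+1)\nu}\le\frac{320\,Q}{\beta+\sqrt{\beta\kappa}}.$$

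The definition of a fast section gives

$$q_f\le P_S+2T/p\qquad\text{and}\qquad q_f\le T.$$

Passing a bridge takes either an operation of type (H) or $\ell$ operations, so also

$$q_f\le P_H+Q/\ell.$$

If $\beta\ge\sqrt\kappa$, then $\nu=\sqrt\kappa/32$ and $T/\beta\le Q/\sqrt\kappa$. The first bound on $q_f$ yields

$$\frac{q_f}\nu\le\frac{32P_S}{\sqrt\kappa}+128\min\Big\{\frac T\beta,\frac Q{\sqrt\kappa}\Big\}.$$

If $\beta<\sqrt\kappa$, then $\nu=\beta/32$. The other two bounds give $q_f\le P_H+\min\{T,Q/\ell\}$, and hence

$$\frac{q_f}\nu\le\frac{32P_H}\beta+64\min\Big\{\frac T\beta,\frac Q{\sqrt\kappa}\Big\}.$$

In both cases $q_s+q_f\le320\nu\Psi$. Thus the front does not reach section $q=\lfloor320\nu\Psi\rfloor+1$. Since $\theta\ge\frac12$ and $\theta\ge e^{-1/\nu}$, we have $\theta^q\ge\frac12e^{-320\Psi}$. Now (3.4) proves (3.5). $\square$

**Theorem 3.1.** *Assume (2.1). For every budget there are a real matrix $A\in\mathcal A(\kappa,\beta)$, with at most four nonzero entries per row, and a vector $b\ne0$ with the following property. Every span method that obeys the budget and is applied to $F(x)=Ax-b$ from $x^{(0)}=0$ returns $\tilde x$ with*

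$$\|\tilde x-x_\star\|\ge\tfrac14\,e^{-320\Psi}\|x^{(0)}-x_\star\|. \tag{3.6}$$

*Proof.* Use the test matrix of Lemma 3.3. By induction, all vectors available to the method lie in $E_j$, where $j$ is the current front. Apply (3.5). $\square$

To remove the span restriction, we hide the test matrix among many copies of itself by a random unitary transformation. Replacing adaptive queries by Gaussian vectors is an idea from the block Krylov reduction of [7]; see also [8]. We give a direct argument that keeps the four operation counts separate.

**Theorem 3.2.** *Assume (2.1), and fix a budget and $\eta\in(0,1)$. There is a dimension $n$ with the following property. For every randomized method obeying the budget, there is an affine mapping on $\mathbb C^n$, with Jacobian in $\mathcal A(\kappa,\beta)$ and $x_\star\ne x^{(0)}=0$, for which (3.6) holds with probability at least $1-\eta$.*

*Proof.* Let $A$, $b$ and $x_\star$ be as in Lemma 3.3. Choose an integer $N\ge4n_0(Q+1)/\eta$, and let $U$ be a Haar distributed unitary matrix on $\mathbb C^n=\mathbb C^{n_0}\otimes\mathbb C^N$. Consider the system

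$$U(A\otimes I)U^*x=U(b\otimes e_1),$$

whose solution is $U(x_\star\otimes e_1)$. By Fubini's theorem, it suffices to prove the probability estimate for a deterministic method and random $U$. We may assume that the method performs exactly $Q$ operations, and we treat an evaluation of $F$ as a product with the system matrix.

We shall construct independent standard complex Gaussian vectors $\zeta_1,\dots,\zeta_{Q+1}$ in $\mathbb C^n$. Write $\zeta_t=\sum_ie_i\otimes\zeta_t^{(i)}$, and let $Y_t\subset\mathbb C^N$ be the span of all components $\zeta_k^{(i)}$ with $k\le t$. Let $j_t$ be the front after $t$ operations, and put

$$V_t=E_{j_t}\otimes e_1+\mathbb C^{n_0}\otimes Y_t .$$

For $t\le Q$ this is a proper subspace of $\mathbb C^n$. Let $\mathcal I_t$ denote the information consisting of $\zeta_1,\dots,\zeta_t$, the fronts $j_0,\dots,j_t$, and the restriction $U|_{V_t}$. We maintain two properties:

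1. $\mathcal I_t$ determines the right-hand side and the first $t$ results.
2. Given $\mathcal I_t$, the matrix $U$ is uniformly distributed among the unitary matrices with the given restriction to $V_t$.

Both hold for $t=0$, where $V_0=\operatorname{span}\{e_1\otimes e_1\}$.

Suppose that they hold for $t$. The next operation and its argument $v$ are then determined by $\mathcal I_t$. Using only $\mathcal I_t$, choose a unit vector $z\perp UV_t$ with $v\in UV_t+\operatorname{span}\{z\}$. By property 2, $w=U^*z$ is conditionally uniform on the unit sphere of $V_t^\perp$. Let $\Pi$ be the orthogonal projector onto $V_t$, draw a fresh independent standard Gaussian vector $\zeta'$, and set

$$\zeta_{t+1}=\Pi\zeta'+\|(I-\Pi)\zeta'\|\,w.$$

Given $\mathcal I_t$, this vector is standard Gaussian, so it is independent of its predecessors. Moreover, almost surely,

$$U^*v\in V_t+\operatorname{span}\{w\}=V_t+\operatorname{span}\{\zeta_{t+1}\}\subset E_{j_t}\otimes e_1+\mathbb C^{n_0}\otimes Y_{t+1}. \tag{3.7}$$

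Given $\mathcal I_t$, the vector $\zeta_{t+1}$ determines $w$ and depends on $U$ only through $w$. Hence, given $\mathcal I_t$ and $\zeta_{t+1}$, the matrix $U$ is uniform subject to its restriction to $V_t+\operatorname{span}\{w\}$. The space $V_{t+1}$ contains this subspace and is determined by the same data. Revealing $U|_{V_{t+1}}$ therefore preserves property 2.

The result of the operation is $U(M\otimes I)U^*v$, where $M$ is $A$, $A^*$, $f(H)$ or $f(S)$. The vector $(M\otimes I)U^*v$ is determined by $\mathcal I_{t+1}$. By (3.7) and $ME_{j_t}\subset E_{j_{t+1}}$, it lies in $V_{t+1}$, where $U$ is known. This proves property 1 for $t+1$.

Finally, construct $\zeta_{Q+1}$ in the same way, with the output $\tilde x$ in place of $v$. By (3.7), $U^*\tilde x$ is orthogonal to $E_{j_Q}^\perp\otimes Y_{Q+1}^\perp$. Projecting onto this space gives

$$\|\tilde x-U(x_\star\otimes e_1)\|\ge\operatorname{dist}(x_\star,E_{j_Q})\,\operatorname{dist}(e_1,Y_{Q+1}).$$

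The subspace $Y_{Q+1}$ is uniformly distributed and has dimension $n_0(Q+1)$. The squared norm of the projection of $e_1$ onto it therefore has mean $n_0(Q+1)/N\le\eta/4$. By Markov's inequality, $\operatorname{dist}(e_1,Y_{Q+1})^2\ge\frac34$ with probability at least $1-\eta$. Estimate (3.5) holds for every outcome, and $\frac3{32}\cdot\frac34>\frac1{16}$. This proves (3.6). $\square$

## 4. The Matching Inner Iterations

We first show that forward products suffice to solve a shifted system accurately when the shift dominates the skew-Hermitian part.

**Lemma 4.1.** *Let $A\in\mathcal A(\kappa,\beta)$ and $0<t\le1/(20\beta)$. For any vector $v$, at most $\sqrt{5(1+t\kappa)}$ products with $A$ suffice to compute $d$ with*

$$\|v+(I+tA)d\|\le\tfrac12\|d\|.$$

*Proof.* Put $B=I+tA$, $k=\lceil\sqrt{5(1+t\kappa)}\,\rceil$ and $X=I-10B/k^2$. Then $X=X_0+Z$, where $X_0=I-10(I+tH)/k^2$ is a Hermitian contraction and $\|Z\|\le1/(2k^2)$.

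Let $C_j$ and $D_j$ be the Chebyshev polynomials of the first and second kinds. Their three-term recurrence gives

$$C_j(X)=C_j(X_0)+D_{j-1}(X_0)Z+2\sum_{i=1}^{j-1}D_{j-1-i}(X_0)\,Z\,C_i(X),\qquad j\ge1.$$

We have $\|C_j(X_0)\|\le C_j(1)$ and $\|D_j(X_0)\|\le D_j(1)$. Comparing inductively with the same identity for the scalars $X_0=1$ and $Z=1/(2k^2)$, we obtain

$$\|C_k(X)\|\le C_k\big(1+\tfrac1{2k^2}\big)\le C_k\big(\cosh\tfrac1k\big)=\cosh1<2.$$

The polynomial

$$\psi(z)=\frac{1-C_k(1-10z/k^2)}{10z}$$

has degree $k-1$ and satisfies $\psi(0)=1$. The preceding estimate gives $\|B\psi(B)\|\le0.3$. Since $\|B^{-1}\|\le1$, also $\|\psi(B)\|\le0.3$.

Set $d_\star=-B^{-1}v$ and $d=(I-\psi(B))d_\star$. Then $d$ is obtained by applying a polynomial of degree $k-2$ in $B$ to $v$, and

$$\|v+Bd\|=\|B\psi(B)d_\star\|\le0.3\|d_\star\|,\qquad\|d\|\ge0.7\|d_\star\|. \qquad\square$$

The next iteration discretizes an accelerated flow of the kind used by Chen and Wei [6], with the relative error criterion and correction step of Solodov and Svaiter [19]. We write it in terms of $A$ and $S$, so that its innermost loop can run on forward products alone.

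**The Inner Iteration.** To solve $Ax=b$, choose $h_k>0$ and $\omega_k\in(0,1]$, and set $x_0=y_0=0$. For $k=1,\dots,K$:

(a) Compute
$$z_k=(1-\omega_k)x_{k-1}+\omega_ky_{k-1},\qquad v_k=h_k\big[Az_k-b+(I+S)(y_{k-1}-z_k)\big].$$

(b) Find $d_k$ such that $\|r_k\|\le\|d_k\|$, where
$$r_k=v_k+\big[I+h_k\omega_kA+h_k(1-\omega_k)(I+S)\big]d_k .$$

(c) Set $x_k=z_k+\omega_kd_k$, $\;w_k=y_{k-1}+d_k$ and $y_k=w_k-r_k$.

Return $\bar w=\sum_kh_kw_k\big/\sum_kh_k$.

**Lemma 4.2.** *Let $A\in\mathcal A(\kappa,\beta)$, and suppose that*

$$\omega_1=1,\qquad h_{k+1}\Big(\frac1{\omega_{k+1}}-1\Big)\le h_k\Big(\frac1{\omega_k}+1\Big)\quad(1\le k<K),\qquad\sum_{k=1}^Kh_k\ge2. \tag{4.1}$$

*Then $\|\bar w-A^{-1}b\|\le\frac12\|A^{-1}b\|$.*

*Proof.* Subtract $A^{-1}b$ from $x_k$, $y_k$ and $w_k$, keeping the same names. Steps (a)–(c) give

$$y_k-y_{k-1}=-h_k\big[(H-I)x_k+(I+S)w_k\big],\qquad x_k=(1-\omega_k)x_{k-1}+\omega_kw_k .$$

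Put $a_k=x_k^*(H-I)x_k\ge0$. Since $H-I\succeq0$, the second identity implies

$$2\operatorname{Re}w_k^*(H-I)x_k\ge\Big(\frac1{\omega_k}+1\Big)a_k-\Big(\frac1{\omega_k}-1\Big)a_{k-1}.$$

Using $y_k=w_k-r_k$, $\;y_{k-1}=w_k-d_k$ and $\operatorname{Re}w_k^*Sw_k=0$, we find

$$\begin{aligned}\|y_k\|^2-\|y_{k-1}\|^2&=2\operatorname{Re}w_k^*(y_k-y_{k-1})+\|r_k\|^2-\|d_k\|^2\\&\le-2h_k\|w_k\|^2-h_k\Big(\frac1{\omega_k}+1\Big)a_k+h_k\Big(\frac1{\omega_k}-1\Big)a_{k-1}.\end{aligned}$$

Summation and (4.1) yield $2\sum_kh_k\|w_k\|^2\le\|y_0\|^2=\|A^{-1}b\|^2$. The assertion follows from convexity of the squared norm and $\sum_kh_k\ge2$. $\square$

We use four variants, each of which satisfies (4.1). A product with $S$ costs one forward and one adjoint product. When $\omega_k=1$, the terms containing $I+S$ in steps (a) and (b) vanish.

**Variant I.** Take $K=\lceil40\beta\rceil$, $h_k=1/(20\beta)$ and $\omega_k=1$. Obtain $d_k$ from Lemma 4.1 with $t=h_k$. This uses $O(\beta+\sqrt{\beta\kappa})$ operations, all of type (F).

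**Variant II.** Take the same $K$ and $h_k$, but $\omega_k=1/k$. Obtain $d_k$ from Lemma 4.1 with $t=h_k/k$. Then

$$\|r_k\|\le\big(\tfrac12+h_k(1+\beta)\big)\|d_k\|\le\|d_k\|.$$

At most $2K=O(\beta)$ adjoint products are used, and the total number of operations is

$$O\bigg(\sum_{k=1}^K\Big(1+\sqrt{\frac\kappa{\beta k}}\Big)\bigg)=O(\beta+\sqrt\kappa).$$

**Variant III.** Take $K=\lceil2\beta\rceil$, $h_k=1/\beta$, $\omega_k=1$ and $d_k=-(I+h_kH)^{-1}v_k$. Then $r_k=Sd_k/\beta$, so the criterion in (b) holds. This uses $O(\beta)$ operations, of types (F) and (H). It is Tseng's method [20] with averaging.

**Variant IV.** Take $K=\lceil2\sqrt\kappa\rceil$, $h_k=k/\kappa$, $\omega_k=1/k$ and $d_k=-\big((1+h_k)I+h_kS\big)^{-1}v_k$. Then $r_k=(H-I)d_k/\kappa$, so the criterion in (b) holds. This uses $O(\sqrt\kappa)$ operations, of types (F), (T) and (S), and recovers the order obtained in [6].

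**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Under (2.1), (A₁) and (A₂), for every budget, Newton's method with one of Variants I–IV as its inner solver obeys the budget and returns $\tilde x$ with*

$$\|\tilde x-x_\star\|\le\tfrac43\,e^{-c_0\Psi}\|x^{(0)}-x_\star\|.$$

*Proof.* Let $x\in\mathbb N(x_\star,\rho)$, $e=x-x_\star$ and $s=-F'(x)^{-1}F(x)$. Since $\|F'(x)^{-1}\|\le1$, condition (A₂) gives

$$\|e+s\|\le\tfrac L2\|e\|^2\le\tfrac16\|e\|.$$

By Lemma 4.2, each variant applied to the Newton equation returns $\bar s$ with $\|\bar s-s\|\le\frac12\|s\|\le\frac7{12}\|e\|$. Hence $\|e+\bar s\|\le\frac34\|e\|$, and the next iterate stays in the ball.

Choose the variant corresponding to the largest of the four terms in (2.2). Because $Q\ge T\ge P_H+P_S$, the counts above allow at least $\lfloor c_1\Psi\rfloor$ Newton steps, for an absolute constant $c_1>0$. For Variant II, this uses

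$$\frac Q{\beta+\sqrt\kappa}\ge\frac12\min\Big\{\frac T\beta,\frac Q{\sqrt\kappa}\Big\}.$$

The theorem follows with $c_0=c_1\ln\frac43$. $\square$

Together, Theorems 3.2 and 4.1 describe all sufficient budgets up to a constant factor.

**Table 4.1:** Conditions on the budget, with $\lambda=\ln(1/\varepsilon)$

| Variant | Condition | Operations besides (F) |
|---|---|---|
| I | $Q\ge c(\beta+\sqrt{\beta\kappa})\lambda$ | none |
| II | $T\ge c\beta\lambda$ and $Q\ge c\sqrt\kappa\,\lambda$ | adjoint products |
| III | $P_H\ge c\beta\lambda$ | Hermitian solves |
| IV | $P_S\ge c\sqrt\kappa\,\lambda$ | skew-Hermitian solves, adjoint products |

**Corollary 4.1.** *Assume (2.1), and let $0<\varepsilon\le1/16$. Suppose that a method obeying a budget reduces the error by the factor $\varepsilon$, with probability at least $1/2$, on every problem of every dimension satisfying (A₁) and (A₂). Then one of the conditions in Table 4.1 holds with $c=1/2560$. Conversely, if one of them holds with a sufficiently large absolute constant $c$, then a deterministic method obeying the budget achieves this reduction.*

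*Proof.* Theorem 3.2 with $\eta=\frac14$ gives $\frac14e^{-320\Psi}\le\varepsilon$, and hence $\Psi\ge\lambda/640$. One of the four terms in (2.2) is at least $\Psi/4$. The converse follows from Theorem 4.1. $\square$

## 5. Remarks

We now apply these results to the methods compared in [4]. Assumption (2.1) remains in force.

### 5.1. The Optimality of the HSS Rate

Let $\beta\ge\sqrt\kappa$, and consider a method that performs $l$ HSS steps with arbitrary shifts. Allow each step to be accompanied by $O(\sqrt\beta+\beta/\sqrt\kappa)$ forward operations and $O(\beta/\sqrt\kappa)$ adjoint products. Then $\Psi=O(l/\sqrt\kappa)$. By Theorem 3.2, the exponent of order $1/\sqrt\kappa$ per step in [4] can be improved by at most a constant factor, uniformly in the dimension. This covers damping, adaptive shifts and Krylov acceleration, even with the extra products.

For $\beta\le\sqrt\kappa$, we have

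$$\Psi\le\frac Q{\sqrt{\beta\kappa}}+\frac{2T}\beta .$$

Thus $o(\beta)$ adjoint products and exact solves per digit leave the total cost at the Jacobian-free order $\sqrt{\beta\kappa}$. With $O(\beta)$ adjoint products per digit, Variant II lowers it to order $\sqrt\kappa$. At $\beta=\sqrt\kappa$, these two costs are $\kappa^{3/4}$ and $\kappa^{1/2}$.

### 5.2. The Inexact Newton-HSS Method

Bai and Guo suggest solving the two shifted systems iteratively, as in [3]. In a range of parameters, this beats every Jacobian-free method in the worst case, even when all innermost products are counted.

**Proposition 5.1.** *Assume (2.1), (A₁), (A₂) and $\sqrt\kappa\le\beta\le\kappa$. Newton-HSS in residual-correction form, with $\alpha=\sqrt\kappa$ and Chebyshev iterations for the shifted systems, reduces the error by the factor $3/4$ using $O((\kappa^{3/4}+\beta)\ln^2\kappa)$ operations of types (F) and (T).*

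*Proof.* An HSS step for the Newton equation $Ax=b$ is

$$x\leftarrow x+2\alpha(\alpha I+S)^{-1}(\alpha I+H)^{-1}(b-Ax).$$

Conjugating its iteration matrix by $\alpha I+S$ gives $(\alpha I-H)(\alpha I+H)^{-1}$ times a unitary matrix. The step therefore contracts the norm $\|(\alpha I+S)\,\cdot\,\|$ of the error by the factor $1-2/(\sqrt\kappa+1)$; see [2].

Write $(\alpha I+S)^{-1}=(\alpha I-S)(\alpha^2I-S^2)^{-1}$. The Hermitian positive definite matrices $\alpha I+H$ and $\alpha^2I-S^2$ have condition numbers at most $\sqrt\kappa$ and $2\beta^2/\kappa$. Chebyshev iteration therefore approximates both shifted inverses within $\kappa^{-3}/\alpha$ in norm, using $O((\kappa^{1/4}+\beta/\sqrt\kappa)\ln\kappa)$ products.

Since $\|A\|\le2\kappa$, this changes the iteration matrix by at most $12\kappa^{-5/2}$. The condition number of $\alpha I+S$ is at most $2\sqrt\kappa$, so the weighted contraction factor is at most

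$$1-\frac2{\sqrt\kappa+1}+\frac{24}{\kappa^2}\le1-\frac1{\sqrt\kappa}.$$

Hence $\lceil\sqrt\kappa\ln(4\sqrt\kappa)\rceil$ steps, started from zero, halve the Euclidean error. The first part of the proof of Theorem 4.1 completes the argument. $\square$

For $\beta=\kappa^{3/4}$, this costs $O(\kappa^{3/4}\ln^2\kappa)$ operations per digit. Every Jacobian-free method needs order $\kappa^{7/8}$ in the worst case.

### 5.3. The Newton-USOR Method

Theorem 3.1 also covers relaxation sweeps in the odd-even ordering. List the odd-numbered nodes of the test matrix before the even-numbered ones. Let $A=A_D-A_L-A_U$ be the resulting splitting into diagonal, strictly lower and strictly upper parts.

In the original numbering, all three parts are upper Hessenberg. The entry $(j+1,j)$ belongs to $A_L$ only for odd $j$, and to $A_U$ only for even $j$. Hence $A_L$ preserves $E_j$ for even $j$, and $A_U$ preserves it for odd $j$. It follows that the three parts, and the inverses $(A_D-\omega A_L)^{-1}$ and $(A_D-\omega A_U)^{-1}$, map every $E_j$ into $E_{j+1}$.

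Applications of these matrices may therefore be counted as forward operations in Theorem 3.1. With this ordering, Newton-USOR and the USOR-preconditioned Krylov methods obey the Jacobian-free lower bound, for any relaxation parameters.

### 5.4. The Scope of the Lower Bounds

The bounds concern the worst case over $\mathcal A(\kappa,\beta)$, in a dimension that grows with the budget. Particular matrices, including the convection-diffusion matrices of [4], may be easier. The sparse example applies to span methods, while the example for arbitrary methods is in general dense. Methods that read and factor the entries of the full Jacobian lie outside the model. The absolute constants have not been optimized.

## 6. Conclusions

For $\min\{\beta,\sqrt\kappa\}\ge32$, we have determined up to absolute constants the dimension-independent local cost of solving systems with positive-definite Jacobian matrices by forward operations, adjoint products and the two HSS solves. One test matrix limits all combinations of these operations, and one of four inner iterations always attains its bound.

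This answers both questions of the introduction within the model. No Jacobian-free method attains the HSS rate uniformly over these classes. For $\beta\ge\sqrt\kappa$, a hybrid can save more than a constant fraction of the HSS steps in order of magnitude only by spending as many forward or adjoint products, up to a constant factor, as would solve the problem with no shifted solves. The sharp constants in the exponent remain open.
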